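# CURT: Clustering Using Reweighting and Thinning

Claude

*Autonomous unpublished manuscript*

### The trade-off between purity and misclustering for noisy curves

CURT is a randomized rule for clustering many curves, designed so that the noisy data and the true curves lead to nearly the same partition. It requires no separation between clusters. Suppose that $N$ curves in a Sobolev ball of order $\beta>1/2$ can be split into $k$ groups of diameter at most $r$, and that each curve is observed through $m$ Gaussian measurements. Suppose also that $r$ exceeds a constant multiple of the estimation error of one curve. Then CURT divides the true curves into at most $k$ clusters of diameter at most $70r$. Run on the data with the same random seed, it misclusters an expected fraction of order at most $\min\{\log k,r^{-1/\beta}\}/(r\sqrt m)$. For $k$ above a constant, $r$ below a constant and $N\ge2k$, we show that this rate, capped at one, is minimax among all clustering rules of comparable purity. When the number of curves is unrestricted, the finest diameter at which reliable clustering can be guaranteed is therefore $m^{-\beta/(2\beta+2)}$, which is coarser than the estimation rate.

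*Key words and phrases:* Clustering, Gaussian isoperimetry, minimax rate, misclustering, purity, replicability, smoothing.

## 1 Introduction

Serban and Wasserman (2005) judge a clustering of curves by two numbers. The *purity* measures how similar the curves within a cluster are. The *misclustering rate* measures how far the clustering of the estimated curves is from the clustering of the true curves. They propose using the fewest clusters that achieve a given purity. For $k$-means, under the conditions of Pollard (1982), they give an asymptotic confidence bound for the misclustering rate.

Their framework allows any clustering algorithm, and so it raises a more basic question. How pure can the clusters be if the data are to reproduce them, and which algorithm does best? We answer this question up to constant factors, for Gaussian errors and for cluster diameters above the estimation error of a single curve.

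The main difficulty is that the clusters must be few, pure and stable all at once. The usual way to obtain few pure clusters is to choose well-separated centers one after another (Hartigan, 1975; Gonzalez, 1985). One changed decision can then alter all the later ones. CURT keeps the centers separated while limiting this cascade, and it uses no extra clusters. Its stability bound holds in every metric space.

Sharp misclustering rates are known for mixtures with separated components (Löffler, Zhang and Zhou, 2021), and Vogt and Linton (2020) recover groups of identical regression curves. Work on noisy quantization bounds the distortion rather than the memberships (Chichignoud and Loustau, 2014). Here the curves need not fall into separated groups.

The closest work is in computer science. Comparing two runs that share a seed is the idea behind replicability (Impagliazzo et al., 2022), which Esfandiari et al. (2023) apply to clustering under resampling of the points. Hopkins et al. (2024) relate replicable estimation of a mean to isoperimetry for tilings; see also Kindler et al. (2008). In $q$ dimensions their accuracy is about $q/\sqrt m$, which already suggests the exponent $\beta/(2\beta+2)$. The random partitions of Bartal (1996) and Calinescu, Karloff and Rabani (2005) control diameters, but not the number of clusters. Ahmadian et al. (2024) study $k$-center clustering under perturbations of the metric, allowing extra centers. Kovalev (2026) constructs Lipschitz choices of $k$ representatives, which controls centers rather than memberships. We know of no earlier rule that attains the optimal order $\log k$ with at most $k$ clusters and a constant-factor loss in diameter.

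## 2 The Model

Each of $N$ curves $f_i=\sum_j\theta_{ij}\psi_j$ is measured at $m$ design points, where $(\psi_j)$ is an orthonormal basis. We work with the transformed data and take as our model

$$\widehat\theta_{ij}=\theta_{ij}+m^{-1/2}\xi_{ij},\qquad i=1,\dots,N,\quad j=1,\dots,m. \tag{1}$$

The vectors $(\xi_{1j},\dots,\xi_{Nj})$ are independent over $j$ with common law $N(0,\Sigma)$. The matrix $\Sigma$ is unknown, and we assume only that $\Sigma_{ii}\le\sigma^2$. Thus different curves may have unequal variances and arbitrarily correlated errors.

Except in Sections 5 and 7, the curves belong to

$$\mathcal F=\Big\{f:\ \sum_j j^{2\beta}\theta_j^2\le c^2\Big\},\qquad \beta>1/2.$$

Distances are $L_2$ distances; correlation is treated in Section 4.5. The letter $C$ denotes a constant that may change from line to line.

## 3 Clusterings of Noisy Curves

### 3.1 Cluster Quality

A *rule* $T$ maps the true curves and a random seed to a partition of $\{1,\dots,N\}$. Let $\mathcal F(k,r)$ be the set of $N$-tuples from $\mathcal F$ that can be split into at most $k$ groups of diameter at most $r$. Call $T$ *$(A,b)$-admissible* if, for every such tuple and almost every seed, it returns at most $b$ clusters, each of diameter at most $Ar$.

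A weaker measure of quality is the $k$-means cost $W(T)$. This is the average squared distance from a true curve to the mean of its cluster.

### 3.2 Estimation Error

An *estimate* $\widehat T$ maps the data and the same seed to a partition. The seed is independent of the curves and the errors. The *misclustering rate* $\eta=\eta(T,\widehat T)$ is the smallest fraction of curves whose deletion makes the two partitions agree.

The fraction of pairs on which the partitions disagree (Rand, 1971) is at most $2\eta$. Serban and Wasserman also bound that fraction by counting misplaced curves. We use $\eta$ itself because any two partitions into many small clusters agree on most pairs.

### 3.3 The Minimax Rate

Define

$$\eta^*=\inf_{T,\widehat T}\ \sup_{\mathcal F(k,r),\,\Sigma}\ \mathbb E\,\eta(T,\widehat T),$$

where the infimum is over all $(A,b)$-admissible rules and all estimates.

**Theorem 1.** *Fix $\beta>1/2$, $c,\sigma>0$ and $A\ge70$. There are constants $k_0,r_0,C_0$ such that, if*

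$$k_0\le k\le b\le N/2\qquad\text{and}\qquad C_0\,m^{-\beta/(2\beta+1)}\le r\le r_0,$$

*then*

$$\eta^*\asymp\min\Big\{1,\ \frac{\min\{\log k,\ r^{-1/\beta}\}}{r\sqrt m}\Big\}. \tag{2}$$

*All constants depend only on $(\beta,c,\sigma,A)$. CURT attains the upper bound with at most $k$ clusters. The lower bound remains true if the diameter constraint is weakened to $W(T)\le A^2r^2$.*

Neither $N$ nor $b$ appears in (2). In this range, more curves and more clusters do not improve the rate. The proof is completed in Section 6.

## 4 CURT

CURT uses only a table of pairwise distances. We obtain $T$ by running it on the distances $d$ between the smoothed true curves, and $\widehat T$ by running it on estimates $\widehat d$.

### 4.1 Estimating the Distances

For a smoothing parameter $1\le J\le m/2$, let

$$d(u,v)^2=\sum_{j\le J}(\theta_{uj}-\theta_{vj})^2,\qquad Q(x)=\sum_{j\le J}x_j^2-\frac J{m-J}\sum_{J<j\le m}x_j^2,$$

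and set $\widehat d(u,v)^2=Q(\widehat\theta_u-\widehat\theta_v)_+$. The correction in $Q$ is the high component variance estimator (Beran and Dümbgen, 1998), applied to the difference of two curves.

Distances below $r$ will not need to be distinguished, so we measure the error by

$$e_{uv}=\frac{\widehat d(u,v)\vee r-d(u,v)\vee r}{r}.$$

We shall use only the condition

$$\mathbb E\exp(|e_{uv}|/\varepsilon)\le2\qquad\text{for each pair }u,v. \tag{3}$$

**Lemma 1.** *For curves in $\mathcal F$, condition (3) holds with*

$$\varepsilon=C\Big(\frac1{r\sqrt m}+\frac{\sqrt J}{mr^2}\Big),\qquad C=C(c,\sigma).$$

The proof is in the Appendix.

### 4.2 Reweighting

The inputs are $r$, $k$ and a number of levels $G$. Put $B=24$ and $\lambda=\log(Bk)$. Define the matrices

$$K_s(u,v)=\exp\Big[-\lambda\min\Big\{1,\frac{(d(u,v)-s)_+}{r}\Big\}\Big],\qquad K=K_{12r},\quad L=K_{26r}.$$

Starting from the weights $\nu^0\equiv1$, compute

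$$x^g_v=\frac{\nu^g_v}{(K\nu^g)_v},\qquad H^g=Lx^g,\qquad \nu^{g+1}_v=\frac{2\nu^g_v}{1+BH^g_v}. \tag{4}$$

At level $g$, curve $v$ will be proposed as a center at rate $x_v^g\le1$. The weights then move toward curves that have few proposals nearby. Inverse-density rates are familiar from Luby (1986), and iterative reweighting from Clarkson (1995).

**Lemma 2.** *Suppose that $d$ is a pseudometric and that the indices can be split into at most $k$ sets of diameter at most $r$. Then, for every $g$:*

*(i) $\sum_{v\in S}x^g_v\le1$ whenever $S$ has diameter at most $12r$. In particular, $\sum_vx_v^g\le k$.*

*(ii) $\sum_v\nu^g_v\le6^{-g}N$.*

**Proof.** Drop the superscript $g$. For $v\in S$ we have $(K\nu)_v\ge\sum_{u\in S}\nu_u$, which gives (i).

For (ii), write $|\nu|=\sum_v\nu_v$. The transition probabilities $P(w,v)=K(w,v)\nu_v/(K\nu)_w$ satisfy

$$\nu_wP(w,v)=x_wK(w,v)\nu_v.$$

Suppose that $d(w,v)\le13r$. Then $K(v,u)\le L(w,u)$ for every $u$: either $d(v,u)\le13r$ and the right side is one, or the left side is $e^{-\lambda}$. Hence $H_w\ge(Kx)_v$. If instead $d(w,v)>13r$, then $K(w,v)=e^{-\lambda}$. Separating these two kinds of pairs,

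$$\sum_w\frac{\nu_w}{1+BH_w}=\sum_{w,v}\frac{x_wK(w,v)\nu_v}{1+BH_w}\le\sum_v\frac{\nu_v(Kx)_v}{B(Kx)_v}+ke^{-\lambda}|\nu|=\frac{2|\nu|}B.$$

Thus each level multiplies $|\nu|$ by at most $4/B=1/6$. ∎

### 4.3 Sampling and Thinning

The seed has an independent part for each level $g=0,\dots,G-1$. This part consists of a radius $R_g$, uniform on $[r,2r]$, and an independent unit-rate Poisson process of *tickets*

$$(v,t,y,z)\in\{1,\dots,N\}\times[0,B]\times[0,1]^2.$$

Such a ticket is located at curve $v$ and arrives at time $t$. Tickets are ordered by level and then by time. Put $R_g'=R_g+3r$.

1. **Sample.** A ticket of level $g$ is a *candidate* if $y<x^g_v$. It *serves* curve $w$ if, in addition, $z<L(v,w)-e^{-\lambda}$. Attach each curve to the first ticket that serves it, if there is one.
2. **Thin within each level.** Take the candidates of level $g$ in order. If an earlier survivor of that level lies within distance $R_g'$, attach the candidate to the first such survivor. Otherwise the candidate is a *survivor*.
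3. **Thin across levels.** Take all survivors in order, followed by the unserved curves. If an item lies within the radius of an earlier leader, attach it to the first such leader. Otherwise it is a *leader*. Its radius is $R_g$ if it is a survivor of level $g$, and $r$ if it is an unserved curve.
4. **Cluster.** Put two curves together if their attachments end at the same leader.

Given the distances, the expected running time is $O(N^2G)$.

### 4.4 Bounding the Misclustering Rate

**Theorem 2.** *Let $d$ be any pseudometric on $\{1,\dots,N\}$, and let $T$ be the output of CURT on $d$.*

*(a) Every cluster of $T$ has diameter at most $68r$. No partition into sets of diameter at most $r$ has fewer classes than $T$.*

*(b) Suppose that some such partition has at most $k$ classes. Let $\widehat d$ be a random symmetric nonnegative array with zero diagonal, independent of the seed and satisfying (3). Let $\widehat T$ be the output of CURT on $\widehat d$. Then, for a universal constant $C$,*

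$$\mathbb E\,\eta\le C\varepsilon\log(2k)+6^{-G}.$$

The proof compares three growth rates. From one level to the next, the error in the weights grows by a factor of 3, and the number of survivors that can affect a curve grows by a factor of at most 2. The bound on the unserved fraction falls by a factor of 6.

**Proof.** The three attachments have lengths at most $27r$, $5r$ and $2r$. Every curve is therefore within $34r$ of its leader. Leaders are more than $r$ apart, so a set of diameter at most $r$ contains at most one of them. This proves (a).

For (b), hats denote quantities in the run on $\widehat d$. The partitions agree on the curves that have the same leader in both runs. It is therefore enough to bound the average, over curves $w$, of the probability that the leader of $w$ changes.

Put $\delta=\varepsilon\lambda$ and $a_g=2\cdot3^g\delta$. We may assume that $\delta\le1/4$, since otherwise the claim is trivial. Let $G'$ be the number of levels $g<G$ with $a_g\le1/2$. Then

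$$6^{-G'}\le6^{-G}+4\delta. \tag{5}$$

Steps 1 to 4 concern levels $g<G'$.

*Step 1. The weights.* Say that a positive nonrandom quantity $V$, with estimate $\widehat V$, is *$a$-steady* if

$$\mathbb E(\widehat V/V)^{1/a}\le2\qquad\text{and}\qquad\mathbb E(V/\widehat V)^{1/a}\le2.$$

Constants are regarded as $0$-steady. Steadiness is preserved by increasing $a$ and by taking reciprocals. By Hölder's inequality, the product of an $a$-steady and an $a'$-steady quantity is $(a+a')$-steady.

For $a\le1$, any sum of $a$-steady quantities is $a$-steady. Indeed, the ratio for the sum is a nonrandom convex combination of the individual ratios, and $y\mapsto y^{\pm1/a}$ is convex. Also $|y^a-1|\le a(y+1/y)$ for $y>0$, so

$$\mathbb E|\widehat V-V|\le4aV. \tag{6}$$

By (3), every entry of $K$ and $L$ is $\delta$-steady. Induction in (4) now shows that $\nu^g_v$ is $(3^g-1)\delta$-steady and that $x_v^g$ is $(a_g-\delta)$-steady. It also shows that $x_v^gL(v,w)$ and $H_w^g$ are $a_g$-steady. No independence between pairs has been used.

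*Step 2. The first ticket.* In the true run, tickets of level $g$ that serve $w$ arrive at rate

$$h=H^g_w-e^{-\lambda}\sum_vx_v^g\ \ge\ (H_w^g-1/B)_+.$$

The probability that none arrives is $e^{-Bh}\le2/(1+BH_w^g)$, because $e^{-(y-1)_+}\le2/(1+y)$ for $y\ge0$. The levels are independent, so for $g\le G'$,

$$\mathbb P(w\text{ is not served before level }g\text{ in the true run})\le\nu_w^g. \tag{7}$$

Given $\widehat d$, tickets of level $g$ that serve $w$ in exactly one run arrive at rate at most

$$\sum_v\Big\{2|\widehat x_v^g-x_v^g|\,L(v,w)+|\widehat x_v^g\widehat L(v,w)-x_v^gL(v,w)|\Big\}.$$

By (6), this has mean at most $12a_gH_w^g$.

Suppose that $w$ is served before level $G'$ in the true run, but that its first ticket is not the same in both runs. Then some ticket of level below $G'$ serves $w$ in exactly one run and is preceded by no ticket that serves $w$ in the true run. By the Mecke formula for Poisson processes (Last and Penrose, 2017, Chapter 4), the expected number of such tickets at level $g$ is at most

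$$\nu_w^g\cdot12a_gH_w^g\int_0^Be^{-ht}\,dt\le24\,a_g\nu_w^g. \tag{8}$$

Here we used $H_w^g\le h+1/B$.

*Step 3. Thinning within a level.* Fix a level $g$. Call a ticket *discordant for $u$* if, for $R=R_g$ or for $R=R_g'$, it is a candidate within distance $R$ of $u$ in exactly one run. For either choice of $R$, such tickets arrive at rate at most

$$\sum_v|\widehat x^g_v-x^g_v|\,I\{d(u,v)\le5r\}+\sum_v\widehat x^g_v\,\big|I\{d(u,v)\le R\}-I\{\widehat d(u,v)\le R\}\big|. \tag{9}$$

The first sum has mean at most $4a_g$, by (6) and Lemma 2(i).

In the second sum, the difference of indicators has mean at most $|e_{uv}|$ given $\widehat d$. It vanishes if $d(u,v)>6r$ and $|e_{uv}|\le1$. Steadiness and (3) give

$$\mathbb E(\widehat x^g_v)^2\le2(x^g_v)^2,\qquad\mathbb Ee_{uv}^2\le2\varepsilon^2,\qquad\mathbb E\,e_{uv}^2I\{|e_{uv}|>1\}\le C\varepsilon^2e^{-1/(2\varepsilon)}.$$

By Cauchy–Schwarz and Lemma 2(i), the second sum has mean at most $C\varepsilon(1+ke^{-1/(4\varepsilon)})$. This is at most $C\varepsilon$ because $\varepsilon\lambda\le1/4$. Thus (9) has mean at most $Ca_g$ for every $u$.

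Call $(u,t)$ *disturbed* if, for some $n\ge0$, there are candidates of the true run at $u_1,\dots,u_n$, with times $t>t_1>\dots>t_n$, such that:

- successive members of $u_0=u,u_1,\dots,u_n$ are within true distance $5r$; and
- a ticket discordant for $u_n$ arrives before $t_n$, where $t_0=t$.

We count decreasing chains, as in Nguyen and Onak (2008). The tickets in a chain are distinct, and each step to a candidate has total rate at most one by Lemma 2(i). The rates of these steps do not depend on $\widehat d$ or $R_g$. The multivariate Mecke formula therefore gives

$$\mathbb P\{(u,t)\text{ is disturbed at level }g\}\le\sum_{n\ge0}\frac{B^{n+1}}{(n+1)!}\,Ca_g\le Ca_g. \tag{10}$$

This bound remains true if we condition on the absence of tickets from a fixed region, since that only reduces the Poisson intensity.

If $(u,t)$ is not disturbed, then for both choices of $R$, *the survivors that arrive before $t$ and lie within distance $R$ of $u$ are the same in both runs*. To see this, note first that the candidates with these properties are the same. Each of them is undisturbed at its own location and time. By induction on the order of arrival, each has the same earlier survivors within distance $R_g'$, and so it survives in both runs or in neither.

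*Step 4. Thinning across levels.* Condition on the event that $w$ is first served at level $g$ in the true run, by a ticket with location $v$ and time $t$. The levels remain independent of one another and of $\widehat d$. The earlier tickets are conditioned only to avoid the region that serves $w$ in the true run, so (10) still applies to them.

Let $p$ be the survivor that represents this ticket in the true run. If $w$ has the same first ticket in both runs and $(v,t)$ is undisturbed, then $p$ represents the ticket in both runs. The conditional probability of a disturbance is at most $Ca_g$.

Put $S_g=\{p\}$. For $l=g-1,\dots,0$, form $S_l$ from $S_{l+1}$ by adding every level-$l$ survivor of the true run that lies within $R_l$ of a member of $S_{l+1}$. These survivors are more than $4r$ apart and $R_l\le2r$, so each member adds at most one. Hence

$$|S_{l+1}|\le2^{g-l-1}.$$

The set $S_{l+1}$ depends only on the seed at levels above $l$. By (10), the conditional probability that $(u,B)$ is disturbed at level $l$, for some $l<g$ and some $u\in S_{l+1}$, is at most

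$$C\sum_{l<g}2^{g-l-1}a_l\le Ca_g.$$

Suppose that none of these disturbances occurs. In either run, a survivor can be attached only to a leader of a lower level, since $R_l<R_l'$. By Step 3, each member of $S_0$ is within range of the same lower-level survivors in both runs, and these all belong to $S_0$. Induction upward through the levels shows that each member of $S_0$ has the same leader in both runs. In particular, this holds for $p$.

Combining this with (7) and (8),

$$\mathbb P(\text{the leader of }w\text{ changes})\le\nu_w^{G'}+C\delta\sum_{g<G'}3^g\nu_w^g.$$

Average over $w$ and apply Lemma 2(ii) and (5). The result is at most $6^{-G}+C\delta$. ∎

Smoothing does not increase distances, and it moves each curve by at most $cJ^{-\beta}$. Lemma 1 and Theorem 2 therefore give the following.

**Theorem 3.** *Let $r\le1$, $1\le J\le m/2$ and $G=\lceil\log m\rceil$. For every $N$ and every tuple in $\mathcal F(k,r)$, the partition $T$ has at most $k$ clusters, each of $L_2$ diameter at most $68r+2cJ^{-\beta}$. Moreover,*

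$$\mathbb E\,\eta\le C(c,\sigma)\log(2k)\Big(\frac1{r\sqrt m}+\frac{\sqrt J}{mr^2}\Big). \tag{11}$$

If $\overline\eta$ denotes the right side of (11), then $[0,\overline\eta/\alpha]$ is a finite-sample $1-\alpha$ confidence interval for $\eta$, by Markov's inequality. With the input $k=N$, it is valid for all curves in $\mathcal F$.

The choice $J=\lceil mr^2\rceil$ balances the two terms in (11). It depends on the desired purity and does not involve $\beta$.

### 4.5 Clustering by Correlation

Suppose that the constant term has been removed from the basis. The correlation of two curves is then $\rho(f,g)=\langle f,g\rangle/(\|f\|\|g\|)$, and $\sqrt{2(1-\rho)}$ is the distance between the normalized curves. The purity $\Omega$ of Serban and Wasserman is the smallest correlation within a cluster. We assume that nearly flat curves are absent.

**Theorem 4.** *Suppose that the curves lie in $\mathcal F$, have norm at least $\kappa>0$, and can be split into $k$ groups with purity at least $1-r^2/2$. If $Cm^{-\beta/(2\beta+1)}\le r\le1/2$, then CURT applied to correlation distances gives at most $k$ clusters of the true curves, with*

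$$\Omega\ge1-(137r)^2/2\qquad\text{and}\qquad\mathbb E\,\eta\le\frac{C\log(2k)}{r\sqrt m}.$$

*Here $C$ depends only on $(\beta,c,\sigma,\kappa)$.*

The distance estimate and the proof are given in the Appendix.

## 5 A Lower Bound for Every Rule

In this section $\Sigma=\sigma^2I$, and the curves are independent draws from a population. We make two assumptions about a block $\vartheta$ of $q\ge1$ coefficients.

**(P1)** The block is independent of the other coefficients, and it is an $s$-Lipschitz function of a standard Gaussian vector in $\mathbb R^q$.

**(P2)** Two independent copies satisfy $\mathbb P(\|\vartheta-\vartheta'\|\le\Delta)\le e^{-6q}$.

**Theorem 5.** *Assume (P1) and (P2), and put $t=\sigma/(s\sqrt m)$. Let $T$ be any rule and $\widehat T$ any estimate.*

*(a) If $T$ has at most $N/2$ clusters and $\mathbb EW(T)\le\Delta^2/16$, then*

$$\mathbb E\,\eta\ge\tfrac1{300}\min\{1,t\sqrt q\}.$$

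*(b) Consider a sequence of such problems with $q\to\infty$ and $t\sqrt q\to\infty$. If $T$ has $o(N)$ clusters, each of diameter at most $\Delta$, then $\mathbb E\,\eta\to1$.*

A rule may depend on all the curves in an arbitrary way, so there is no fixed tessellation to examine. We instead label each curve by a random member of its cluster, using the min-hash device of Broder (1997). We then apply isoperimetry in the space of all $N$ curves.

**Proof.** Draw an independent uniform ordering of the indices. Let $\ell_i$ be the first index other than $i$ in the $T$-cluster of $i$, with $\ell_i=0$ if there is none. Define $\widehat\ell_i$ from $\widehat T$ in the same way. If $T$ has at most $b$ clusters, a count given in the Appendix shows that

$$\frac1N\sum_i\mathbb P(\ell_i\ne\widehat\ell_i)\le3\,\mathbb E\eta,\qquad\frac1N\sum_i\mathbb P(\ell_i=\widehat\ell_i\ne0)\ge\frac12\Big(1-\mathbb E\eta-\frac bN\Big)_+^2. \tag{12}$$

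Fix $i$. Condition on the seed, the ordering and all coefficients outside the blocks. The configuration is now an $s$-Lipschitz function of a vector $Z$ with standard Gaussian law $\mu$ on $\mathbb R^{Nq}$.

Let $E_l=\{Z:\ell_i=l\}$. Call $l$ *light* if $l\ne0$ and $\mu(E_l)\le e^{-3q}$. At most $e^{3q}$ nonzero labels are not light, so (P2) gives

$$\mu\{\ell_i\ne0,\ \ell_i\text{ is not light},\ \|f_i-f_{\ell_i}\|\le\Delta\}\le e^{-3q}. \tag{13}$$

Let $\varphi_l(Z)=\mathbb P(\widehat\ell_i=l\mid Z)$, and let $\Phi$ be the standard normal distribution function. For $z\in\mathbb R$, put

$$D_l=E_l\cap\{\varphi_l>\Phi(z)\}.$$

Moving $Z$ by at most $t$ moves the mean of the data by at most one noise standard deviation. By the Neyman–Pearson lemma,

$$\varphi_l>\Phi(z-1)\quad\text{on the }t\text{-neighborhood }D_l^t. \tag{14}$$

The Gaussian isoperimetric inequality (Sudakov and Tsirelson, 1974; Borell, 1975) states that $\mu(D)=\Phi(-x)$ implies $\mu(D^t)\ge\Phi(t-x)$. For $D=D_l$ with $l$ light we have $x\ge\sqrt q$, because $e^{-3q}\le\Phi(-\sqrt q)$. The normal hazard function at $y$ is at least $y$. Integrating it from $x-\min(t,\sqrt q)$ to $x$ gives

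$$\mu(D_l^t)\ge e^\Gamma\mu(D_l)\quad\text{for light }l,\qquad\Gamma=\tfrac12\min\{t\sqrt q,q\}. \tag{15}$$

For (a), take $z=1$. Since $\sum_l\varphi_l=1$, the sets $D_l^t$ are disjoint by (14). Let $p$ be the $\mu$-probability that $\ell_i$ is light, and let $u=1-\sum_l\mu(D_l)$. Then (15) gives $u\ge(e^\Gamma-1)(p-u)$, that is,

$$u\ge(1-e^{-\Gamma})p.$$

Outside $\bigcup_lD_l$, the conditional probability that $\widehat\ell_i\ne\ell_i$ is at least $\Phi(-1)$.

It remains to bound the average of $p$. In a cluster of size $n\ge2$, the sum of $\|f_i-f_{\ell_i}\|^2$, averaged over orderings, is $2n/(n-1)\le4$ times the within-cluster sum of squares. By Markov's inequality, the expected fraction of curves with $\ell_i\ne0$ and $\|f_i-f_{\ell_i}\|>\Delta$ is at most $1/4$. At most half of the curves are singletons. By (13), the average of $\mathbb Ep$ over $i$ is at least $1/4-e^{-3}>1/5$. Now (12) gives

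$$3\,\mathbb E\eta\ge\Phi(-1)(1-e^{-\Gamma})/5,$$

which implies (a).

For (b), take $z=-M$. By (14), each point lies in at most $1/\Phi(-M-1)$ of the sets $D_l^t$. Combining this with (13) and (15),

$$\mathbb P(\ell_i=\widehat\ell_i\ne0)\le e^{-3q}+\Phi(-M)+\frac{e^{-\Gamma}}{\Phi(-M-1)}.$$

Pass to the limit along the sequence, then let $M\to\infty$, and apply (12). ∎

## 6 Example: Sobolev Curves

The least favorable population is a cube. Let the first $q$ coefficients be independent and uniform on $[0,h]$, where $h\sqrt q=1700\Delta$, and let the others vanish. Then (P1) holds with $s=h/\sqrt{2\pi}$, so

$$t\sqrt q\asymp\frac q{\Delta\sqrt m}. \tag{16}$$

A ball of radius $\Delta$ in $\mathbb R^q$ has volume at most $(2\pi e\Delta^2/q)^{q/2}$, which gives (P2). The cube lies in $\mathcal F$ if $1700\Delta q^\beta\le c$.

**Proof of Theorem 1.** For the lower bound, take $\Delta=4Ar$ and $n=\lceil6800A\rceil$. The cube splits into $n^q$ pieces of diameter at most $r$. Choose

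$$q=\Big\lfloor\min\Big\{\frac{\log k}{\log n},\ \Big(\frac c{1700\Delta}\Big)^{1/\beta}\Big\}\Big\rfloor,$$

which is at least one for $k\ge k_0$ and $r\le r_0$. Every sample from the cube belongs to $\mathcal F(k,r)$. An admissible rule has $W(T)\le A^2r^2=\Delta^2/16$, so Theorem 5(a) and (16) give the lower bound.

For the upper bound, recall that $\mathcal F$ can be split into at most $\exp(Cr^{-1/\beta})$ sets of diameter at most $r$ (Kolmogorov and Tikhomirov, 1959). Replace $k$ by the number of these sets if that is smaller. Apply Theorem 3 with $J=\lceil mr^2\rceil$. For $r_0\le1/2$ and $C_0$ large, we have $J\le2mr^2\le m/2$ and $cJ^{-\beta}\le r$. The rule is then $(70,k)$-admissible, and (11) gives (2). ∎

Removing the restriction on $k$ gives a limit of resolution.

**Theorem 6.** *Let $\Delta_m\to0$.*

*(a) If $\Delta_m\,m^{\beta/(2\beta+2)}\to\infty$, then CURT with suitable inputs divides the true curves into at most $\exp(C\Delta_m^{-1/\beta})$ clusters of diameter at most $\Delta_m$. Moreover, $\mathbb E\eta\to0$ uniformly over $N$, $\Sigma$ and all curves in $\mathcal F$.*

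*(b) If $\Delta_m\,m^{\beta/(2\beta+2)}\to0$ and $\Sigma=\sigma^2I$, then there are populations on $\mathcal F$ with the following property. For $N_m$ independent curves, every rule with $o(N_m)$ clusters of diameter at most $\Delta_m$ has $\mathbb E\eta\to1$, whatever the estimate.*

**Proof.** Part (a) is the upper bound just proved, with $r=\Delta_m/70$; that argument placed no condition on $N$. For (b), use the cube with $\Delta=\Delta_m$ and $q=\lfloor(c/(1700\Delta_m))^{1/\beta}\rfloor$. Both $q$ and (16) tend to infinity, so Theorem 5(b) applies. ∎

Each curve can be estimated with error of order $m^{-\beta/(2\beta+1)}$. So there is a range of diameters in which every curve is known far more accurately than the allowed width of a cluster, and yet almost every curve is misclustered.

## 7 Example: Gaussian Curves and $k$-means

The same limit holds for a standard random-curve model. Let the coefficients $\theta_{ij}$ be independent $N(0,j^{-2\beta-1})$, and let $\Sigma=\sigma^2I$. Then any rule with at most $N/2$ clusters and $\mathbb EW(T)\le w^2$, for $w$ below a constant, satisfies

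$$\mathbb E\,\eta\ge C^{-1}\min\Big\{1,\ \frac1{w^{1+1/\beta}\sqrt m}\Big\}$$

for every estimate.

To see this, use the block $q<j\le2q$. Condition (P1) holds with $s=q^{-\beta-1/2}$. The volume bound of Section 6 gives (P2) when $\Delta q^\beta$ is below a constant depending on $\beta$. Take $\Delta=4w$, choose the largest such $q$, and apply Theorem 5(a).

This applies in particular to $k$-means with any $k\le N/2$. Once its root mean squared cluster radius falls below $m^{-\beta/(2\beta+2)}$, every estimate of its partition misclusters a fixed fraction of the curves on average.

## 8 Discussion

In the range covered by Theorem 1, purity and misclustering are tied together by one formula, and a polynomial-time rule attains it without extra clusters. The factor 70 and the constant in Theorem 2 are large, and we have not tried to optimize them. The confidence interval of Section 4.4 has the right order, but it is not yet a practical numerical bound.

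The random seed cannot simply be dropped. Suppose that an admissible rule is nonrandom and never separates identical curves, and let $N$ be a multiple of $b+1$. Place $b+1$ equal groups of identical curves on a segment of length $2Ar$, with $k\ge k_0$ and $r\le r_0$. Some two groups share a cluster, and they must part when moved to opposite ends. Hence there are arbitrarily close configurations with different partitions. The worst-case value of $\mathbb E\eta$ is then at least $1/\{2(b+1)\}$ for every $m$.

We have not determined the minimax rate for $r$ below the estimation error of one curve. Theorem 3 still applies there. If $N$ grows polynomially in $m$, the choice $J\asymp r^{-1/\beta}$ gives $\mathbb E\eta\to0$ whenever $r\gg(\log m/m)^{2\beta/(4\beta+1)}$. A moderate number of curves can therefore be clustered more finely than any one of them can be estimated. In that range we expect pooling across curves to matter, so that the exact rate should depend on $N$.

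## Appendix

### Proof of Lemma 1

Let $\|V\|_*=\inf\{a>0:\mathbb Ee^{|V|/a}\le2\}$. This is a norm. A standard normal variable has norm at most $C$, and $\|\chi_n^2-n\|_*\le C\sqrt n$.

Write $\widehat\theta_u-\widehat\theta_v=\theta+\tau Z$, where $Z$ is standard Gaussian in $\mathbb R^m$ and $\tau\le2\sigma/\sqrt m$. Split $\theta$ into its first $J$ coordinates $\theta'$ and the remainder $\theta''$. Then $\|\theta'\|=d=d(u,v)$ and $\|\theta''\|\le2cJ^{-\beta}$. We have

$$Q-d^2=2\tau\langle\theta',Z\rangle+\tau^2(\chi_J^2-J)-\frac J{m-J}\Big\{\|\theta''\|^2+2\tau\langle\theta'',Z\rangle+\tau^2(\chi^2_{m-J}-m+J)\Big\}.$$

Since $J\le m/2$ and $\beta>1/2$, it follows that

$$\|Q-d^2\|_*\le C\Big(\frac d{\sqrt m}+\frac{\sqrt J}m\Big). \tag{17}$$

The lemma follows because $|\widehat d\vee r-d\vee r|\le|Q-d^2|/(d\vee r)$. ∎

### Proof of Theorem 4

Take $J=\lceil mr^2\rceil$ and $G=\lceil\log m\rceil$. For $C$ large, $cJ^{-\beta}\le\kappa r/4$. The smoothed curves then have norm at least $\kappa/2$, and smoothing moves each normalized curve by at most $r/2$.

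Let $d$ be the distance between normalized smoothed curves, and run CURT with radius $r'=2r$. Theorem 2(a) gives at most $k$ clusters. Their diameter, measured between the normalized true curves, is at most $137r$.

Estimate $d^2$ by

$$2-\frac{Q(\widehat\theta_u)+Q(\widehat\theta_v)-Q(\widehat\theta_u-\widehat\theta_v)}{\{Q(\widehat\theta_u)Q(\widehat\theta_v)\}^{1/2}},$$

truncated to $[0,4]$. Use zero if $Q(\widehat\theta_u)$ or $Q(\widehat\theta_v)$ is not positive. The estimate is unchanged when either vector is multiplied by a positive constant. In the analysis we may therefore rescale both smoothed true curves to have norm one.

Write the three values of $Q$ as $1+y$, $1+y'$ and $d^2+z$. By the proof of (17), $\|y\|_*$ and $\|y'\|_*$ are at most $C/\sqrt m$, and $\|z\|_*\le C(d+r)/\sqrt m$. When $|y|,|y'|\le1/2$, the untruncated estimate equals

$$\frac{d^2+z-(\sqrt{1+y}-\sqrt{1+y'})^2}{\sqrt{(1+y)(1+y')}}.$$

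Using $|\sqrt a-\sqrt{a'}|\le\sqrt{|a-a'|}$ for the squared term, and $d\le2$ for the denominator, we obtain

$$|\widehat d\vee r'-d\vee r'|\le C\Big(|y|+|y'|+\frac{|z|}{d\vee r'}\Big).$$

This also holds when $|y|$ or $|y'|$ exceeds $1/2$, since the left side is at most 2. Thus (3) holds with $\varepsilon=C/(r\sqrt m)$, and Theorem 2(b) applies. ∎

### Proof of (12)

Fix the two partitions, and delete $\eta N$ curves so that they agree. Each remaining block $S$ lies in a cluster $U$ of $T$ and a cluster $\widehat U$ of $\widehat T$. Different blocks use different clusters.

Let $i\in S$. If $U=\widehat U$, then $\ell_i=\widehat\ell_i$. Otherwise, over the random ordering,

$$\mathbb P(\ell_i\ne\widehat\ell_i)=\frac{|U\triangle\widehat U|}{|U\cup\widehat U|-1}\le\frac{|U\setminus S|+|\widehat U\setminus S|}{|S|}.$$

The sum over all retained curves is at most $2\eta N$. The deleted curves contribute at most $\eta N$, which proves the first inequality.

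Also $\mathbb P(\ell_i=\widehat\ell_i\ne0)\ge(|S|-1)/(|U|+|\widehat U|)$. There are at most $b$ blocks, so by Cauchy–Schwarz the sum over $i$ is at least

$$\frac{\{\sum_S(|S|-1)\}^2}{2N}\ge\frac{(N-\eta N-b)_+^2}{2N}.$$

Jensen's inequality gives the second inequality. ∎
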